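\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{A Short Derivation of the Quantum Filter for Multiple Input Multiple Output Systems with Bounded Coefficients and Zero-Mean Gaussian Input Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Nurdin's quantum Zakai and Kushner-Stratonovich equations, including the Wiener property of the innovations. The setting is his: an open system with bounded coefficients is driven by several boson fields in any zero-mean jointly Gaussian white noise state, and commuting, linearly independent output quadratures are measured. The proof makes one quantum It\={o} calculation and then identifies the filter with the solution of one scalar linear stochastic differential equation. It uses no quantum Bayes formula, no martingale representation theorem and no operator-valued filtering equation, and it does not assume beforehand that the filter is an It\={o} process. The auxiliary measurements and additional rank hypotheses of the original derivation are not needed, and the coefficients come out directly in terms of the input covariance.
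\end{abstract}

\section{Introduction}
\label{sec:intro}

The equation for the conditional state of a continuously observed quantum system goes back to Belavkin \cite{VPB92,VPB93}. Nurdin \cite[Theorems 9 and 13]{Nurd14} obtained it for multiple input multiple output (MIMO) systems with bounded coefficients, first for vacuum inputs and then for arbitrary zero-mean jointly Gaussian inputs, subject to rank hypotheses on certain matrices built from the measurement. Squeezed and thermal inputs are also treated in \cite{DG14,Gough25,GR26}.

Three methods are commonly used to derive such equations from the unitary model. The \emph{reference probability method} \cite{BvH05} is the one used in \cite{Nurd14,GR26}. There the measured quadratures are supplemented by fictitious ones, the unitary evolution is replaced by a non-unitary one, a quantum Bayes formula is applied, and the fictitious quadratures are conditioned away. The \emph{martingale method} \cite{VPB92}, \cite[Section 7]{BvHJ07} rests on a theorem, such as that of Fujisaki, Kallianpur and Kunita \cite{FKK72}, representing martingales of the observations as integrals against the innovations. The \emph{characteristic function method} tests the filter against exponentials of the record, and has the shortest calculation. In its usual form it postulates that the filter has a differential $\alpha\,dt+\beta^{\top}dY$ and solves for $\alpha$ and $\beta$; see \cite{Gough16} and, for several vacuum channels, \cite[Theorem 3.2]{EWP15}. That postulate is what the representation theorem would supply. In Belavkin's form \cite[Theorem 1]{VPB93}, one instead solves the full operator-valued Zakai equation on Wiener space, identifies its solution through uniqueness for a modified master equation, and then normalizes.

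In this paper we keep the short calculation of the third method and dispense with both ways of completing it. Fix one observable $X$. In the desired equation for its estimate $\pi_t(X)$, regard all the other conditional expectations as given bounded processes, and replace $\pi_t(X)$ alone by an unknown $x_t$. The result is a scalar linear equation. One line of It\={o} calculus shows that its solution has the same correlations with exponentials of the record as $\pi_t(X)$, so the two are equal. The same line, with the inhomogeneous terms set to zero, gives the likelihood ratio and with it the Zakai equation.

This step, Lemma \ref{lem:key} and its use, is our contribution; we have not found it in the literature. The other ingredients are known. Proposition \ref{pro:moment} is a multichannel form of \cite[Eq.~(3.4)]{VPB93} and of the equation for the characteristic operator \cite{BB91,BG13}. Lemma \ref{lem:innov} is a standard argument from the theory of martingale problems \cite{SV79}; compare also \cite[Theorem 7.1]{BvHJ07}. Both are proved in full below. Complex exponentials are familiar test functions in classical filtering \cite{Bens92}, and a vacuum gain written with the inverse measurement covariance appears in \cite{EWP15}.

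Section \ref{sec:prelim} describes the model and the standard facts that we use. Section \ref{sec:main} proves the filtering equations for vacuum inputs, and then obtains the Gaussian case by substitution. Section \ref{sec:conclu} concludes.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} We write $\imath=\sqrt{-1}$. For a matrix $X=[X_{jk}]$ of numbers or operators, $X^{\top}=[X_{kj}]$, $X^{\#}=[X_{jk}^*]$ and $X^*=(X^{\#})^{\top}$. Vectors are columns, and expectations act entrywise. The system has a separable Hilbert space $\mathfrak{h}$, of finite or infinite dimension, and initial density operator $\rho$. System operators are elements of $\mathscr{B}(\mathfrak{h})$, the bounded operators on $\mathfrak{h}$.

\subsection{Quantum stochastic calculus}

Let $A=(A_1,\ldots,A_r)^{\top}$ and $\Lambda=[\Lambda_{jk}]$ be the annihilation and gauge processes of $r$ fields with vacuum vector $\Omega$, and let $\varpi$ be the state with density operator $\rho\otimes|\Omega\rangle\langle\Omega|$. The evolution is given by $U(0)=I$ and
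\begin{equation}
dU=\bigl(-(\imath H+\tfrac12L^*L)dt+dA^*L-L^*S\,dA+{\rm Tr}((S-I)d\Lambda^{\top})\bigr)U. \label{eq:HP}
\end{equation}
Here $H=H^*$, the entries of the vector $L$, and the entries of the unitary matrix $S$ all lie in $\mathscr{B}(\mathfrak{h})$. Put $j_t(X)=U(t)^*XU(t)$ and
$$
\cL_{H,L}(X)=-\imath[X,H]+L^*XL-\tfrac12(L^*LX+XL^*L).
$$
We use three basic facts from \cite{HP84,KRP92}.
\begin{itemize}
\item[(Q1)] The solution $U$ is adapted, unitary and strongly continuous. For $s\le t$, $U(t)U(s)^*$ acts trivially on the fields before time $s$.
\item[(Q2)] The rule $d(PQ)=(dP)Q+P\,dQ+dP\,dQ$ holds for quantum stochastic integrals that, together with their integrands, are norm bounded on bounded time intervals. The nonzero products are $dA_jdA_j^*=dt$, $dA_jd\Lambda_{jk}=dA_k$, $d\Lambda_{jk}dA_k^*=dA_j^*$ and $d\Lambda_{jk}d\Lambda_{kl}=d\Lambda_{jl}$. Only the $dt$ integral contributes to an expectation under $\varpi$.
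\item[(Q3)] For a $\mathbb{C}^r$-valued step function $g$, the process
$$
\Psi(t)=\exp\Bigl(\int_0^t(g^{\top}dA^{\#}-g^*dA)+\frac12\int_0^t|g|^2ds\Bigr)
$$
is a scalar multiple of a Weyl unitary, is strongly continuous, and satisfies $d\Psi=\Psi\,(g^{\top}dA^{\#}-g^*dA)$.
\end{itemize}

\subsection{Gaussian input fields}
\label{sec:Gaussian}

We adopt the model of \cite{Nurd14}. A zero-mean jointly Gaussian state of $n$ boson fields $B$ is specified by
$$
\bigl\langle\breve B(t)\breve B(s)^*\bigr\rangle=F\min(t,s),\qquad
\breve B=\begin{bmatrix}B\\B^{\#}\end{bmatrix},\qquad
F=\begin{bmatrix}I+N^{\top}&M\\M^*&N\end{bmatrix}\ge0,
$$
with $N=N^*$ and $M=M^{\top}$. The fields are realized by the generalized Araki-Woods representation \cite{Gough03,GJN10}, $B=C_1A'+C_2A''+C_3(A'')^{\#}$, where the $C_k$ are complex $n\times n$ matrices and $A',A''$ are the two halves of a vector $A$ of $2n$ vacuum fields. The evolution with noise term $dB^*L-L^*dB$ is then (\ref{eq:HP}) with $r=2n$, $S=I$, and $L$ replaced by
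\begin{equation}
L_{N,M}=T^*\begin{bmatrix}L\\-L^{\#}\end{bmatrix},\qquad
T=\begin{bmatrix}C_1&C_2\\0&C_3^{\#}\end{bmatrix}. \label{eq:LNM}
\end{equation}
Since $T$ is the coefficient of $A$ in $\breve B$, taking vacuum expectations gives $TT^*=F$.

\subsection{The filtering problem}
\label{sec:problem}

In the vacuum model (\ref{eq:HP}), let $G\in\mathbb{C}^{m\times r}$ and
$$
Z(t)=G^{\#}A(t)+GA(t)^{\#},\qquad Y(t)=U(t)^*Z(t)U(t).
$$
The measured process is $Y$. As in \cite{Nurd14}, its components are required to commute and to be linearly independent:
\begin{equation}
G^{\#}G^{\top}=GG^*,\qquad {\rm rank}\,[\,G^{\#}\;\;G\,]=m. \label{eq:G}
\end{equation}
Consequently
\begin{equation}
\Sigma=G^{\#}G^{\top}=\tfrac12[\,G^{\#}\;\;G\,][\,G^{\#}\;\;G\,]^* \label{eq:Sigma}
\end{equation}
is real and positive definite. Under $\varpi$, $Z$ is a Wiener process with covariance $t\Sigma$.

By (Q1), $Y(s)=U(t)^*Z(s)U(t)$ for $s\le t$. These observables therefore commute with each other and with $j_t(X)$. We regard $Y$ as a classical process, with law $\mathbb{P}$ induced by $\varpi$, expectation $\E$, and completed natural filtration $\sY_t$. By the strong continuity in (Q3), it is continuous in probability.

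Let $\Phi$ range over bounded measurable functionals of a path on $[0,t]$. The \emph{filter} $\pi_t(X)$ is the $\sY_t$-measurable random variable defined by
\begin{equation}
\varpi\bigl(\Phi(Y)j_t(X)\bigr)=\E\bigl[\Phi(Y)\pi_t(X)\bigr]. \label{eq:pi}
\end{equation}
By commutativity the left side has modulus at most $\|X\|\,\E|\Phi(Y)|$, so $\pi_t(X)$ exists and $|\pi_t(X)|\le\|X\|$. The \emph{unnormalized filter} is $\sigma_t(X)=\varsigma(Y)$, where $\varsigma$ is the density of the same functional with respect to the law of $Z$:
\begin{equation}
\varpi\bigl(\Phi(Y)j_t(X)\bigr)=\varpi\bigl(\Phi(Z)\varsigma(Z)\bigr). \label{eq:sigma}
\end{equation}
Its existence is part of what we prove.

For a step function $f:[0,\infty)\to\mathbb{R}^m$ put
$$
e_t=e_t^f=\exp\Bigl(\imath\int_0^tf^{\top}dY+\frac12\int_0^tf^{\top}\Sigma f\,ds\Bigr).
$$
The first integral is a finite sum, and $|e_t|$ is deterministic. We need three routine facts of classical probability.
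\begin{itemize}
\item[(P1)] \emph{If $\xi$ is integrable and $\E[e_t^f\xi]=0$ for all $f$, then $\E[\xi|\sY_t]=0$.} Indeed, uniqueness of Fourier transforms gives $\E[\xi|Y(t_1),\ldots,Y(t_k)]=0$ for all $t_1,\ldots,t_k\le t$, and the monotone class theorem applies.
\item[(P2)] \emph{There is a bounded progressive process equal to $\pi_t(X)$ for almost every $t$;} it is this process that we use in integrands. To see this, let $s\uparrow t$. Then $\E[\pi_t(X)|\sY_s]\to\pi_t(X)$ in $L^2$, because $Y$ is continuous in probability. By (\ref{eq:pi}) and the Cauchy-Schwarz inequality, the $L^2$ distance from $\E[\pi_t(X)|\sY_s]$ to $\pi_s(X)$ is at most $\varpi(|j_t(X)-j_s(X)|^2)^{1/2}$, which tends to zero. Thus $\pi_t(X)$ is left continuous in $L^2$, and the bounded adapted step processes $\pi_{\lfloor kt\rfloor/k}(X)$ converge to the required process in $L^2(dt\times\mathbb{P})$ on bounded intervals.
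\item[(P3)] \emph{A scalar linear It\={o} equation driven by a Wiener process, with bounded progressive coefficients and constant initial value, has a continuous adapted solution with locally bounded second moment.} This is the usual Picard iteration \cite[Section 2.5]{Kry80}.
\end{itemize}

\section{Main results}
\label{sec:main}

We first treat any number of vacuum inputs, with scattering allowed. The argument is the same whether or not all the outputs are measured, so it then applies as it stands to the $2n$ vacuum fields that represent a Gaussian input.

\subsection{Quantum filtering for MIMO systems driven by vacuum fields}
\label{sec:vacuum}

Assume (\ref{eq:G}), abbreviate $\cL=\cL_{H,L}$, and define the $m$-vectors
$$
R=G^{\#}L,\qquad \cK(X)=R^{\#}X+XR,\qquad h_t=\pi_t(R^{\#}+R).
$$
The process $h$ is real and bounded. The following is the only quantum calculation in the proof.

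\begin{proposition}
\label{pro:moment}
For every $X\in\mathscr{B}(\mathfrak{h})$ and every step function $f$,
\begin{equation}
\E[e_t\pi_t(X)]={\rm Tr}(\rho X)+\int_0^t\E\Bigl[e_s\Bigl(\pi_s(\cL(X))+\imath f(s)^{\top}\pi_s(\cK(X))\Bigr)\Bigr]ds. \label{eq:moment}
\end{equation}
\end{proposition}
\begin{proof}
Take $g=\imath G^{\top}f$ in (Q3). Then $d\Psi=\imath\Psi f^{\top}dZ$, the process $\Psi$ commutes with system operators, and $e_tj_t(X)=U(t)^*\Psi(t)XU(t)$. Expand the differential of this product by (Q2). Omitting the outer factors $U^*\Psi$ and $U$, the $dt$ terms are
\begin{align*}
\cL(X)&\quad\text{from } (dU^*)\Psi XU+U^*\Psi X\,dU+(dU^*)\Psi X\,dU,\\
\imath f^{\top}GL^{\#}X&\quad\text{from } (dU^*)(d\Psi)XU,\\
\imath f^{\top}XG^{\#}L&\quad\text{from } U^*(d\Psi)X\,dU.
\end{align*}
The term $U^*(d\Psi)XU$ has no $dt$ part. The product of all three differentials vanishes, since $d\Psi\,dU$ contains only $dt$ and $dA$. Now apply $\varpi$ and use (\ref{eq:pi}).
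\end{proof}

The case $X=I$ determines the law of the innovations.

\begin{lemma}
\label{lem:innov}
The process $\nu(t)=Y(t)-\int_0^th_s\,ds$ is a $\sY_t$-Wiener process with covariance $t\Sigma$.
\end{lemma}
\begin{proof}
Fix $\lambda\in\mathbb{R}^m$. Let $\epsilon_t$ be $e_t^f$ for $f\equiv\lambda$, and let $D_t=\exp(-\imath\int_0^t\lambda^{\top}h_u\,du)$. Subtract the identities (\ref{eq:moment}) at times $s<t$, with $X=I$ and with $f$ arbitrary before $s$ and equal to $\lambda$ afterwards. Since $\cL(I)=0$ and $e_u=e_s\epsilon_u/\epsilon_s$ for $u\ge s$, (P1) gives
$$
\E[\epsilon_t-\epsilon_s|\sY_s]=\imath\,\E\Bigl[\int_s^t\lambda^{\top}h_u\,\epsilon_u\,du\Bigm|\sY_s\Bigr].
$$
Writing $\epsilon_tD_t-\epsilon_sD_s=(\epsilon_t-\epsilon_s)D_s+\epsilon_t(D_t-D_s)$, we obtain
$$
\E[\epsilon_tD_t-\epsilon_sD_s|\sY_s]=\imath\,\E\Bigl[\int_s^t\lambda^{\top}h_u\,(\epsilon_uD_s-\epsilon_tD_u)\,du\Bigm|\sY_s\Bigr].
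$$
On bounded intervals $\epsilon$ and $D$ are bounded and uniformly continuous in $L^1$, so the right side is uniformly $o(t-s)$ in $L^1$. Summing over partitions of vanishing mesh and using the tower property shows that
$\epsilon_tD_t=\exp(\imath\lambda^{\top}\nu(t)+\frac t2\lambda^{\top}\Sigma\lambda)$
is a martingale. As $\lambda$ is arbitrary, $\nu(t)-\nu(s)$ is independent of $\sY_s$ and is Gaussian with mean zero and covariance $(t-s)\Sigma$.
\end{proof}

We henceforth use the continuous versions of $\nu$ and $Y$. The next lemma is the main step.

\begin{lemma}
\label{lem:key}
Let $a$ and $b$ be bounded progressive processes with values in $\mathbb{C}$ and $\mathbb{C}^m$. Let $x_0\in\mathbb{C}$, and let $x$ be the solution, provided by {\rm(P3)}, of
\begin{equation}
dx_t=a_t\,dt+(b_t-x_th_t)^{\top}\Sigma^{-1}d\nu(t). \label{eq:scalar}
\end{equation}
Then, for every step function $f$,
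\begin{equation}
\E[e_tx_t]=x_0+\int_0^t\E\bigl[e_s\bigl(a_s+\imath f(s)^{\top}b_s\bigr)\bigr]ds. \label{eq:key}
\end{equation}
\end{lemma}
\begin{proof}
We have $de=\imath ef^{\top}(d\nu+h\,dt)$. By the It\={o} product rule, the drift of $ex$ is
$$
e\bigl(a+\imath xf^{\top}h+\imath f^{\top}(b-xh)\bigr)=e\bigl(a+\imath f^{\top}b\bigr).
$$
The $d\nu$ integral has a square integrable integrand, and hence mean zero.
\end{proof}

\begin{theorem}
\label{thm:vacuum}
Consider the system (\ref{eq:HP}) with bounded coefficients and a measurement satisfying (\ref{eq:G}). For every $X\in\mathscr{B}(\mathfrak{h})$, $\sigma_t(X)$ exists, $\sigma_t(I)>0$ and $\pi_t(X)=\sigma_t(X)/\sigma_t(I)$. The two filters have continuous versions, which start at ${\rm Tr}(\rho X)$ and satisfy the quantum Zakai and Kushner-Stratonovich equations
\begin{align}
d\sigma_t(X)&=\sigma_t(\cL(X))dt+\sigma_t(R^*X+XR^{\top})\Sigma^{-1}dY(t), \label{eq:Zakai}\\
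d\pi_t(X)&=\pi_t(\cL(X))dt \notag\\
&\quad+\bigl(\pi_t(R^*X+XR^{\top})-\pi_t(X)\pi_t(R^*+R^{\top})\bigr)\Sigma^{-1}d\nu(t). \label{eq:KS}
\end{align}
The innovations process $\nu(t)=Y(t)-\int_0^t\pi_s(R^{\#}+R)ds$ is a $\sY_t$-martingale and a Wiener process with covariance $t\Sigma$.
\end{theorem}
\begin{proof}
The last statement is Lemma \ref{lem:innov}. In Lemma \ref{lem:key} take
$$
x_0={\rm Tr}(\rho X),\qquad a_t=\pi_t(\cL(X)),\qquad b_t=\pi_t(\cK(X)).
$$
The right sides of (\ref{eq:moment}) and (\ref{eq:key}) are then identical. By (P1), $x_t=\pi_t(X)$ almost surely for each $t$, and (\ref{eq:scalar}) becomes (\ref{eq:KS}).

Next take $x_0=1$, $a=0$ and $b=0$ in the same lemma. The solution is now
$$
\Gamma_t=\exp\Bigl(-\int_0^th^{\top}\Sigma^{-1}d\nu-\frac12\int_0^th^{\top}\Sigma^{-1}h\,ds\Bigr)>0,
$$
and (\ref{eq:key}) reads $\E[e_t^f\Gamma_t]=1$ for all $f$. This says that $\Gamma_t\mathbb{P}$ is a probability measure under which $Y$, on $[0,t]$, has the law of $Z$. Comparing (\ref{eq:pi}) with (\ref{eq:sigma}) gives
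$$
\sigma_t(X)=\pi_t(X)/\Gamma_t,\qquad \sigma_t(I)=1/\Gamma_t.
$$
Finally $d(1/\Gamma)=\Gamma^{-1}h^{\top}\Sigma^{-1}dY$. With $x,a,b$ as in the first paragraph, the product rule yields
\begin{align*}
\Gamma\,d(x/\Gamma)&=a\,dt+(b-xh)^{\top}\Sigma^{-1}(d\nu+h\,dt)+xh^{\top}\Sigma^{-1}dY\\
&=a\,dt+b^{\top}\Sigma^{-1}dY.
\end{align*}
Dividing by $\Gamma$ gives (\ref{eq:Zakai}).
\end{proof}

\begin{remark}
The argument is not circular. The processes $a$, $b$ and $h$ are defined by (\ref{eq:pi}) before any equation is known for them, and Lemma \ref{lem:key} uses only that they are bounded and progressive. What matters is that the gain in (\ref{eq:scalar}) contains the unknown $x_t$. With $\pi_t(X)$ in its place, the drift of $ex$ would retain the term $\imath e\,(x-\pi(X))f^{\top}h$.
\end{remark}

\subsection{Quantum filtering for MIMO systems driven by Gaussian fields}
\label{sec:filter-Gaussian}

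Now take the model of Section \ref{sec:Gaussian}, with $G\in\mathbb{C}^{m\times n}$ and
$$
Z(t)=G^{\#}B(t)+GB(t)^{\#},\qquad Y(t)=U(t)^*Z(t)U(t).
$$

\begin{theorem}
\label{thm:Gaussian}
Let the inputs be in any zero-mean jointly Gaussian state with covariance $F\ge0$ as in Section \ref{sec:Gaussian}. Let $H$ and $L$ be bounded, and let $G$ satisfy (\ref{eq:G}). Then
\begin{equation}
\Sigma=[\,G^{\#}\;\;G\,]\,F\,[\,G^{\#}\;\;G\,]^* \label{eq:SigmaF}
\end{equation}
is real and positive definite, and all the conclusions of Theorem \ref{thm:vacuum} hold with this $\Sigma$, with $\cL=\cL_{H,L_{N,M}}$, and with
\begin{equation}
R=[\,G^{\#}\;\;G\,]\,F\begin{bmatrix}L\\-L^{\#}\end{bmatrix}. \label{eq:RF}
\end{equation}
\end{theorem}
\begin{proof}
We have $Z=\tilde G^{\#}A+\tilde GA^{\#}$ with $\tilde G^{\#}=[\,G^{\#}\;\;G\,]T$. Computing the commutators of the entries of $Z(1)$ in terms of $A$ and in terms of $B$ gives
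$$
\tilde G^{\#}\tilde G^{\top}-\tilde G\tilde G^*=G^{\#}G^{\top}-GG^*=0.
$$
If $v^{\top}[\,\tilde G^{\#}\;\;\tilde G\,]=0$, then $v^{\top}Z(1)=0$. Taking commutators with the entries of $\breve B(1)$ gives $v^{\top}[\,G^{\#}\;\;G\,]=0$, so $v=0$. Thus $\tilde G$ satisfies (\ref{eq:G}), and Theorem \ref{thm:vacuum} applies with $\Sigma=\tilde G^{\#}\tilde G^{\top}$ and $R=\tilde G^{\#}L_{N,M}$. By (\ref{eq:LNM}) and $TT^*=F$, these are (\ref{eq:SigmaF}) and (\ref{eq:RF}).
\end{proof}

This completes the derivation. The next remark translates the result into the notation of \cite{Nurd14}.

\begin{remark}
Theorem \ref{thm:Gaussian} gives \cite[Theorem 13]{Nurd14}, as follows. The same translation, without tildes and with $L$ for $L_{N,M}$, takes Theorem \ref{thm:vacuum} to \cite[Theorem 9]{Nurd14}.
\begin{enumerate}
\item In \cite{Nurd14}, rows are appended to $\tilde G$ to form a square matrix $\tilde W$ with $\tilde W\tilde W^*$ real and $[\,\tilde W^{\#}\;\;\tilde W\,]$ of full rank. It is assumed in addition that $G$ has full rank and that $\tilde W$ is invertible. Both assumptions hold automatically, by the matrix identity in (\ref{eq:Sigma}) applied to $G$ and to $\tilde W$.

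\item The equations in \cite{Nurd14} are written with $L_{\tilde W}=\tilde W^{-\top}L_{N,M}$ and with the real matrix $K_{\tilde W}$ for which $K_{\tilde W}Z(t)$ is the conditional expectation of $\tilde W^{\#}A(t)+\tilde WA(t)^{\#}$ given the algebra $\mathscr{Z}_t$ generated by $Z$ up to time $t$. Taking covariances with $Z(t)$ gives $K_{\tilde W}\Sigma=\tilde W^{\#}\tilde G^{\top}=\tilde W\tilde G^*$. Hence
$$
L_{\tilde W}^{\top}K_{\tilde W}=R^{\top}\Sigma^{-1},\qquad
L_{\tilde W}^*K_{\tilde W}=R^*\Sigma^{-1},
$$
and $\tilde G^{\#}\tilde G^{\top}K_{\tilde W}^{\top}(L_{\tilde W}^{\#}+L_{\tilde W})=R^{\#}+R$. For every choice of $\tilde W$, the equations and innovations there are therefore exactly ours.

\item The unnormalized filter in \cite{Nurd14} is $U(t)^*\varpi(V(t)^*XV(t)|\mathscr{Z}_t)U(t)$, where $V(t)$ commutes with $\mathscr{Z}_t$ and agrees with $U(t)$ on $\mathfrak{h}\otimes\Omega$. Any such $V$ satisfies
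$$
\varpi(\Phi(Z)V^*XV)=\varpi(U^*\Phi(Z)XU)=\varpi(\Phi(Y)j_t(X)),
$$
so this is the $\sigma_t(X)$ defined by (\ref{eq:sigma}).
\end{enumerate}
\end{remark}

As a check, for $n=m=1$ and $G=1$ we obtain
$$
\Sigma=2N+1+2\,{\rm Re}\,M,\qquad R=(N+1+M^*)L-(N+M)L^*.
$$
Thus $R/\Sigma=\gamma L-\alpha L^*$, with the constants $\alpha$ and $\gamma$ of \cite[Proposition 11]{GR26}.

\section{Conclusion}
\label{sec:conclu}

For bounded system coefficients and commuting, linearly independent quadrature measurements, the MIMO quantum filter with zero-mean Gaussian inputs follows from comparing two identities. The first, (\ref{eq:moment}), is the quantum product rule applied to a Weyl operator. The second, (\ref{eq:key}), is the classical product rule applied to a scalar linear equation. Since the comparison treats one observable at a time and involves only the quadratures actually measured, neither the dimension of the system nor the number of unobserved fields adds anything to the proof.

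\end{document}
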